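# Not every normal logic program has a Minimal Hypotheses model: with function symbols, existence is Σ¹₃-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimal Hypotheses (MH) semantics of Pinto and Pereira adds to a normal logic program a minimal set of facts that makes its well-founded model 2-valued. It was designed to give a model to every program without infinite descending dependency chains, function symbols included. We ask when it does so. We exhibit a seven-rule program with no infinite dependency path that has a stable model and no MH model. We then determine the expressive power of the semantics. Up to a computable coding, the sets of MH models of finite programs with function symbols are exactly the $\Sigma^1_3$ sets, and exactly the $\Sigma^1_2$ sets when infinite dependency paths are forbidden. Model existence is complete for these classes, against $\Sigma^1_1$ for stable models. One finite program has an MH model iff there is a non-constructible real. On the positive side, a program without infinite dependency paths has an MH model, and keeps all its stable models, provided that every undefined atom branching infinitely within its own loop may be assumed. This proviso is not needed when all body literals are negative.

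## 1 Background

A normal logic program (NLP) is a countable set of rules
$$h\leftarrow b_1,\dots,b_n,\ \mathit{not}\ c_1,\dots,\ \mathit{not}\ c_m$$
with finite bodies. Function symbols are allowed, and a program stands for the set of all its ground instances. A *finite* NLP may thus have infinitely many ground rules. A program is *negative* if all its body literals are negative. A set of atoms also denotes the corresponding set of facts.

Pinto and Pereira [12] require programs to have no infinite descending chains of syntactical dependency. Since loops are allowed, this can be read in two ways, and we treat both.

**Definition 1 (Layered and rayless programs).** The *rule graph* of $P$ has an arc $r\to r'$ when the head of $r'$ occurs in the body of $r$. The *atom graph* has an arc $a\to b$ when $b$ occurs in the body of a rule for $a$. A *ray* is an infinite directed path $v_0\to v_1\to\cdots$ of distinct vertices, and a digraph without one is *rayless*.

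$P$ is *layered* if its rule graph has no infinite sequence of distinct strongly connected components (SCCs), each with an arc to the next. $P$ is *rayless* if its rule graph is rayless.

Such a sequence of SCCs yields a ray. So rayless programs are layered, and every non-empty rayless digraph has a *terminal* SCC, one that no arc leaves. A ray of atoms yields a ray of rules, so a rayless program has a rayless atom graph.

A set $U$ of atoms is *unfounded* w.r.t. a set $J$ of literals if every rule with head in $U$ has a body literal false in $J$ or a positive body atom in $U$. The well-founded model $W(P)$ is the least fixed point of the operator that sends $J$ to the heads of the rules with body true in $J$, together with the negations of the atoms in the greatest unfounded set [15].

An atom is *decided* if it is true or false in $W(P)$, and *undefined* otherwise. The model is *total* if all atoms are decided. The *stage* $\ell(a)$ is the ordinal step of the iteration at which $a$ is decided. We use the following standard facts [15, 7, 16].

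- **(W1)** Every true atom has a *supporting rule*, whose body literals are true and of smaller stage.
- **(W2)** Every rule for a false atom $a$ has a *blocking literal*. This is either $\mathit{not}\ c$ with $c$ true and $\ell(c)<\ell(a)$, or a false positive atom $b$ with $\ell(b)\le\ell(a)$.
- **(W3)** Every stable model [6] extends $W(P)$.
- **(W4)** Suppose the rules with heads in a set $I$ mention only atoms of $I$. Then $W(P)$ agrees on $I$ with the well-founded model of these rules. If it is total on $I$, the rest of $W(P)$ is the well-founded model of the other rules, with the atoms of $I$ replaced by their values.

The *layered remainder* of [12], a variant of the remainder of [4], is reached by applying the following steps until none applies.

1. Delete a body literal $b$ if $b$ is a fact, or a body literal $\mathit{not}\ b$ if $b$ has no rule.
2. Delete a rule that has a positive body atom without rules.
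3. Delete a rule $r$ containing $\mathit{not}\ b$ if $b$ is a fact and no rule for $b$ depends on $r$.
4. If every rule with head in a set $U$ has a positive body atom in $U$, delete all rules with a positive body atom in $U$.

For infinite ground programs the iteration is transfinite, and all earlier deletions stay in force at limit steps.

**Definition 2 (Hypotheses sets).** $\mathit{Hyps}(P)$ is the set of atoms that occur negated in a layered remainder of $P$, and $\mathit{Neg}(P)$ is the set of atoms that occur negated in $P$. A rule is *dead* if one of its body literals is false in $W(P)$, and *live* otherwise. $\mathit{CHyps}(P)$ is the set of undefined atoms that occur negated in a live rule.

**Proposition 1 (Bounds on the hypotheses set).** $\mathit{CHyps}(P)\subseteq \mathit{Hyps}(P)\subseteq \mathit{Neg}(P)$.

*Proof.* By induction on the steps, every deleted literal is true in $W(P)$ and every deleted rule comes from a dead rule. Indeed, while this holds, each fact obtained is true, each atom left without rules is false, and each set used in step 4 is unfounded w.r.t. $W(P)$. So live rules survive with their undefined literals. The second inclusion is clear. ∎

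**Definition 3 (Sufficient sets and MH models).** A set $H$ of atoms is *sufficient* for $P$ if $W(P\cup H)$ is total. We then write $M_H$ for the set of its true atoms. The *MH models* of $P$ are the sets $M_H$ such that $H\subseteq \mathit{Hyps}(P)$ is sufficient and is either empty or inclusion-minimal among the non-empty sufficient sets.

This is the definition of [12], phrased with the well-founded model as in [1]. Call $H$ *minimal sufficient* if it is sufficient and no proper subset is. Every minimal sufficient subset of $\mathit{Hyps}(P)$ gives an MH model. If $\emptyset$ is not sufficient, there are no others.

We use the lightface analytical hierarchy [11] and identify sets of ground atoms with subsets of $\mathbb N$. Completeness for its levels refers to computable many-one reductions.

## 2 Motivation

Why should a minimal set of hypotheses exist? The existence proof in [12] starts from a sufficient set and passes to a minimal sufficient subset. This is sound when $\mathit{Hyps}(P)$ is finite. With function symbols, the chain condition is the only safeguard, and it does not suffice under either reading.

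**Example 1 (An endless night watch).** Let $z(N)$ mean that the watch is kept on night $N$, and $b(N)$ that some night from $N$ on is missed. No night may be missed. If from some night on none is missed ($p$), a permanent guard is appointed ($q$), who covers every night. The program $P_0$ is

$$\begin{array}{ll}
z(N)\leftarrow \mathit{not}\ z(N) & \qquad b(N)\leftarrow le(N,K),\ \mathit{not}\ z(K)\\
z(N)\leftarrow q & \qquad le(0,K)\\
q\leftarrow p & \qquad le(s(N),s(K))\leftarrow le(N,K)\\
p\leftarrow \mathit{not}\ b(N) &
\end{array}$$

A path of distinct rules uses $q\leftarrow p$ at most once. Otherwise it can only descend through rules for $p$, $b$ and $z$, or down a finite chain of $le$ rules. So $P_0$ is rayless. It has a stable model, consisting of $p$, $q$, all $z(n)$ and all $le(n,k)$ with $n\le k$.

We identify terms with natural numbers and put $Z_n=\{z(j):j\ge n\}$.

**Proposition 2 (The night watch has no MH model).** Every $Z_n$ is sufficient for $P_0$, and every sufficient $H\subseteq \mathit{Neg}(P_0)$ includes some $Z_n$. Hence $P_0$ has no MH model.

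*Proof.* Assuming $Z_n$ makes $b(n)$ false. Then $p$, $q$ and all $z(j)$ are true, and all $b(j)$ are false.

Let $H\subseteq \mathit{Neg}(P_0)$ be sufficient, and note that $p,q\notin H$. By the first rule, all $z(j)$ are true. Suppose some $z(k)$ is not in $H$. Its supporting rule is $z(k)\leftarrow q$, so by (W1) some $b(n)$ is false with $\ell(b(n))<\ell(q)$. By (W2), $\ell(z(j))<\ell(q)$ for all $j\ge n$. These atoms cannot be supported by $q$, so they belong to $H$.

Thus $H$ includes some $Z_n$, and it properly includes the non-empty sufficient set $Z_{n+1}$. ∎

The example also shows that a stable model need not be an MH model. In particular, the reformulation through stable models of $P\cup H$ suggested in [12] is not equivalent to the definition. Two questions arise.

**Where does existence survive?** The atom $p$ has infinitely many alternative supports inside its own loop, and it cannot be assumed because it never occurs negated. Theorem 1 shows that in rayless programs such atoms are the only obstruction.

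**What can the failure express?** One aim of [12] is that ordinary rules should never act as integrity constraints. But $P_0$ can be switched on by an atom, and it then discards every candidate in which that atom is true. Theorems 2 and 3 determine the resulting expressive power, which is two levels of the analytical hierarchy above that of stable models.

## 3 Syntactic Constructions

We translate definitions of sets $\mathcal X\subseteq 2^{\mathbb N}$ into finite programs over the constant $0$ and the function symbol $s$.

### 3.1 Normal Forms

We identify subsets of $\mathbb N$ with their characteristic functions. The first $m$ bits of $X,V,Y\subseteq\mathbb N$ are coded by $c_m=c_m(X,V,Y)$, where
$$c_0=1,\qquad c_{m+1}=8c_m+4X(m)+2V(m)+Y(m).$$
Finite sequences $\sigma$ of numbers are identified with numbers through a primitive recursive bijection.

By Kleene's normal forms [11], a $\Sigma^1_d$ set $\mathcal X$, for $d\in\{2,3\}$, can be written as
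$$X\in\mathcal X\iff\exists V\ \forall Y\ \neg\,\mathit{Pass}(X,V,Y).\tag{1}$$
Here, for some primitive recursive relation $R$:

- If $d=2$, then $\mathit{Pass}(X,V,Y)$ means $\forall k\,\exists m\ R(c_m,k)$.
- If $d=3$, then $T(X,V,Y)=\{\sigma:R(c_{|\sigma|},\sigma)\}$ is always closed under prefixes, and $\mathit{Pass}(X,V,Y)$ means that this tree has no infinite branch.

The relation $R$ is obtained effectively from a formula defining $\mathcal X$.

### 3.2 The Program of a Set

Every primitive recursive relation is defined by a finite negation-free program whose atom graph has neither cycles nor rays. Take one predicate for the graph of each function in a primitive recursive derivation. A rule then calls only earlier predicates, or its own predicate with a smaller recursion argument.

**Definition 4 (The program $P_{\mathcal X}$).** Given (1), $P_{\mathcal X}$ has four parts.

*Arithmetic part.* Programs of the kind just described define $le$ and the following predicates:

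- $r$, for the relation $R$;
- $len(\sigma,n)$, for $|\sigma|=n$;
- $child(\sigma,\sigma')$, for "$\sigma'$ extends $\sigma$ by one entry";
- $app_{ijk}(c,c')$, for $c'=8c+4i+2j+k$, where $i,j,k\in\{0,1\}$.

*Choice part.* For $w\in\{x,v,y\}$ and $i\in\{0,1\}$:
$$\begin{array}{ll}
w_i(N)\leftarrow \mathit{not}\ w_{1-i}(N) &\qquad(\mathrm C1)\\
\mathit{open}\leftarrow \mathit{not}\ y_i(N) &\qquad(\mathrm C2)\\
v_i(N)\leftarrow v_{1-i}(N),\ \mathit{not}\ \mathit{open} &\qquad(\mathrm C3)\\
\mathit{clash}\leftarrow y_0(N),\ y_1(N) &\qquad(\mathrm C4)
\end{array}$$

*Test part.* For both values of $d$, and all $i,j,k\in\{0,1\}$:
$$\begin{array}{l}
\mathit{bad}\leftarrow \mathit{open},\ \mathit{clash},\ \mathit{not}\ \mathit{bad}\\
\mathit{pre}(0,s(0))\leftarrow \mathit{open}\\
\mathit{pre}(s(N),C')\leftarrow \mathit{open},\ \mathit{pre}(N,C),\ x_i(N),\ v_j(N),\ y_k(N),\ app_{ijk}(C,C')
\end{array}$$
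If $d=2$, we add
$$\begin{array}{l}
e(K)\leftarrow \mathit{open},\ \mathit{not}\ e(K)\\
e(K)\leftarrow \mathit{open},\ \mathit{pre}(N,C),\ r(C,K)
\end{array}$$
If $d=3$, we add instead
$$\begin{array}{l}
\mathit{node}(S)\leftarrow \mathit{open},\ len(S,N),\ \mathit{pre}(N,C),\ r(C,S)\\
t(S)\leftarrow \mathit{open},\ \mathit{node}(S),\ \mathit{not}\ u(S)\\
u(S)\leftarrow \mathit{open},\ child(S,S'),\ \mathit{node}(S'),\ \mathit{not}\ t(S')
\end{array}$$

*Watch part.* This consists of the rules of $P_0$ for $z,q,p,b$, with the second rule changed to $z(N)\leftarrow q,\ \mathit{open}$.

The watch part will discard every set of hypotheses that makes $\mathit{open}$ true. So a minimal sufficient set must assume both $y_0(n)$ and $y_1(n)$ for all $n$. Its subsets then run through all choices of $Y$, and its minimality says that none of them passes the test. Rule (C3) hides the witness $V$ from the resulting model.

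**Proposition 3 ($P_{\mathcal X}$ satisfies the chain condition).** $P_{\mathcal X}$ is rayless if $d=2$, and layered if $d=3$.

*Proof.* Arrange the predicates in increasing levels:
$$\text{arithmetic};\quad x_i,y_i;\quad \mathit{open},\mathit{clash};\quad v_i;\quad \mathit{pre};\quad \mathit{node};\quad \mathit{bad},e;\quad t,u;\quad q;\quad z;\quad b;\quad p.$$
Except for the single rule $q\leftarrow p$, no rule has a body atom of higher level than its head. Hence every ray has a tail whose heads all lie on one level, and each rule of that tail has a body atom of that level.

This is impossible for the arithmetic predicates and for $\mathit{pre}$, whose recursions are well-founded. For $x_i,y_i,v_i,\mathit{bad},e,z$, such rules link only atoms with the same arguments, and there are finitely many such rules for each argument. The only remaining level with such rules is that of $t,u$.

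So there is no ray if $d=2$. If $d=3$, the rule for $u$ has a ground instance for every pair $(\sigma,\sigma')$. All ground rules for $t$ and $u$ therefore form one SCC, in which every ray eventually stays. ∎

## 4 Minimal Hypotheses Models with Function Symbols

### 4.1 Model Existence

In this subsection "undefined", "live" and "dead" always refer to $W(P)$. Let $G$ be the atom graph of the live rules of $P$. It is rayless whenever $P$ is.

**Lemma 1 (Assuming undefined atoms).** Let $A\supseteq \mathit{CHyps}(P)$ be a set of undefined atoms, and let $H\subseteq A$.

(a) $W(P)\subseteq W(P\cup H)$.

(b) If $W(P\cup H)$ decides all atoms of $A$, then $H$ is sufficient. In particular, $A$ is sufficient.

(c) If $N$ is a stable model of $P$, then $A\cap N$ is sufficient, and $M_H=N$ whenever $H\subseteq N$ is sufficient.

*Proof.* (a) Use induction on the stages of $W(P)$. The unfounded sets that arise consist of false atoms. They are disjoint from $H$, so they remain unfounded for $P\cup H$.

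(b) We show that the atoms not true in $W(P\cup H)$ form an unfounded set. A dead rule has a false literal, by (a). In a live rule, every negated atom is decided in $W(P)$ or lies in $A$, so it is decided in $W(P\cup H)$. If such a rule has no false literal and its head is not true, then some positive body atom is not true.

(c) If $H\subseteq N$, then $N$ is a stable model of $P\cup H$, and the second assertion follows from (W3). Now let $H=A\cap N$. A live rule with head outside $N$ has a body literal false in $N$. If that literal is $\mathit{not}\ c$, then $c\in N$. The atom $c$ is not false in $W(P)$, by (W3), and it is not true there because the rule is live. So $c\in \mathit{CHyps}(P)\cap N\subseteq H$. Hence the complement of $N$ is unfounded w.r.t. $W(P\cup H)$, and (b) applies. ∎

Fix $A$ as in Lemma 1. Let $A'$ be either $A$ or $A\cap N$ for a stable model $N$. Let $\mathcal S$ be the family of sufficient subsets of $A'$, which is non-empty by Lemma 1. Intersections of decreasing chains of sufficient sets need not be sufficient, so Zorn's lemma does not apply directly to $\mathcal S$. We minimize on a growing set of atoms instead.

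**Definition 5 (Partial solution).** A *partial solution* is a pair $(I,K)$, where $I$ is a set of atoms and $K$ is an inclusion-minimal member of $\{H\cap I:H\in\mathcal S\}$. The pair $(I',K')$ *extends* $(I,K)$ if $I\subseteq I'$ and $K'\cap I=K$. For a set $F$ of atoms, $(I,K)$ is *$F$-closed* if every arc of $G$ that leaves $I$ ends in $F$.

The pair $(\emptyset,\emptyset)$ is a partial solution. Any partial solution $(I,K)$ extends to one more atom $a$: keep $K$ if some $H\in\mathcal S$ satisfies $H\cap(I\cup\{a\})=K$, and take $K\cup\{a\}$ otherwise. The difficulty lies at limits.

**Lemma 2 (Limits across a finite boundary).** Let $F$ be finite, and let $(I_\alpha,K_\alpha)$ be a non-empty chain of $F$-closed partial solutions. Suppose that, for every $\alpha$, all arcs of $G$ from undefined atoms of $F\setminus A$ end in $F\cup I_\alpha$. Then $(I,K)=(\bigcup I_\alpha,\bigcup K_\alpha)$ is a partial solution.

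*Proof.* If $H'\in\mathcal S$ and $H'\cap I\subsetneq K$, then $H'\cap I_\alpha\subsetneq K_\alpha$ for some $\alpha$, which is impossible. It remains to find $H\in\mathcal S$ with $H\cap I=K$.

Choose $H_\alpha\in\mathcal S$ with $H_\alpha\cap I_\alpha=K_\alpha$. Let $M_\alpha$ and $\ell_\alpha$ be the set of true atoms and the stage function of $W(P\cup H_\alpha)$. Fix an ultrafilter on the chain that contains all its final segments; "almost all" refers to this ultrafilter. Put
$$M=\{a: a\in M_\alpha\text{ for almost all }\alpha\},\qquad H=K\cup\big((M\cap A)\setminus I\big),\qquad W=W(P\cup H).$$
Then $H\subseteq M$, $H\cap I=K$ and $H\cap I_\alpha=H_\alpha\cap I_\alpha$. Also $H\subseteq A'$, because in the case $A'=A\cap N$ all $M_\alpha$ equal $N$.

By Lemma 1(a), a dead rule has a false literal in $W$ and in every $M_\alpha$, so dead rules can be ignored. Call an atom *$\alpha$-correct* if $W$ gives it the truth value it has in $M_\alpha$.

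*Claim 1. Let $\xi$ be an ordinal. If all $a\in F$ with $\ell_\alpha(a)<\xi$ are $\alpha$-correct, then so are all $a\in I_\alpha$ with $\ell_\alpha(a)<\xi$.*

The programs $P\cup H$ and $P\cup H_\alpha$ have the same rules for the atoms of $I_\alpha$, and the live ones mention only atoms of $I_\alpha\cup F$. We use induction on the stage $\eta<\xi$. A true atom of $I_\alpha$ of stage $\eta$ has a supporting rule whose body atoms are $\alpha$-correct, so it is true in $W$. Now consider the set of false atoms of $I_\alpha$ of stage at most $\eta$. A blocking literal of a live rule for one of them either has an $\alpha$-correct atom or is a positive atom of this set. So the set is unfounded w.r.t. $W$. This proves Claim 1.

*Claim 2. Let $\xi_\alpha$ be ordinals such that, for almost all $\alpha$, all $a\in F$ with $\ell_\alpha(a)<\xi_\alpha$ are $\alpha$-correct. Then $W$ makes false every atom of*
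$$U=\{a:\ a\notin M_\alpha\text{ and }\ell_\alpha(a)\le\xi_\alpha\text{ for almost all }\alpha\}.$$

The set $U$ is disjoint from $M$, hence from $H$. Take a live rule with head in $U$. Its body is finite, so one and the same literal blocks it for almost all $\alpha$. If this literal is positive, it belongs to $U$.

Suppose it is $\mathit{not}\ c$. Then $c\in M$, and $\ell_\alpha(c)<\xi_\alpha$ for almost all $\alpha$. The atom $c$ is not false in $W(P)$, by Lemma 1(a), and it is not true there because the rule is live. So $c\in \mathit{CHyps}(P)\subseteq A$. If $c\notin I$, then $c\in H$. If $c\in I$, then $c\in I_\alpha$ for almost all $\alpha$, and Claim 1 applies. Either way $c$ is true in $W$. Hence $U$ is unfounded w.r.t. $W$, which proves Claim 2.

Since $F$ is finite, there is a set $E$ in the ultrafilter on which $M_\alpha\cap F=M\cap F$ and the preorder induced by $\ell_\alpha$ on $F$ is constant. We show by induction along this preorder that every $a\in F$ is $\alpha$-correct for all $\alpha\in E$. Put $\xi_\alpha=\ell_\alpha(a)$.

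- If $a\notin M$, then $a$ is false in $W$ by Claim 2.
- If $a\in M$, and $a$ belongs to $H$ or is decided in $W(P)$, then $a$ is true in $W$.
- Otherwise $a\in M\setminus H$ is undefined, and $a\in I$ or $a\notin A$. Choose $\alpha\in E$, with $a\in I_\alpha$ in the first case. In both cases $a\notin H_\alpha$ and all arcs from $a$ end in $I_\alpha\cup F$. So a supporting rule of $a$ in $P\cup H_\alpha$ is a live rule of $P$, whose body atoms lie in $I_\alpha\cup F$ and have stage below $\xi_\alpha$. They are $\alpha$-correct by the induction hypothesis and Claim 1. Hence $a$ is true in $W$.

Finally, take each $\xi_\alpha$ above all values of $\ell_\alpha$. By Claim 1, $W$ decides every atom of $I$. By Claim 2, it decides every atom outside $M$. The remaining atoms of $A$ belong to $H$. So $H$ is sufficient, by Lemma 1(b). ∎

**Theorem 1 (Minimal hypotheses exist when infinite branching is assumable).** Let $P$ be an NLP and $A\supseteq \mathit{CHyps}(P)$ a set of atoms. Suppose that $G$ is rayless, and that $A$ contains every undefined atom with arcs to infinitely many atoms of its own SCC of $G$. Then:

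(i) there is a minimal sufficient $H\subseteq A$ such that $M_H$ extends $W(P)$;

(ii) every stable model of $P$ equals $M_H$ for some minimal sufficient $H\subseteq A$.

In particular, if the assumptions hold for $A=\mathit{Hyps}(P)$, then $P$ has an MH model and all its stable models are MH models.

*Proof.* Removing the decided atoms from $A$ preserves the assumptions, so let $A$ consist of undefined atoms. By Lemma 1 it suffices to find, for each choice of $A'$, a partial solution $(I,K)$ in which $I$ is the set of all atoms. Then $K$ is a minimal sufficient subset of $A'$.

By Lemma 2 with $F=\emptyset$ and Zorn's lemma, there is a maximal $\emptyset$-closed partial solution $(I_0,K_0)$. Suppose that $I_0$ misses some atom, and let $C$ be a terminal SCC of $G-I_0$. No arc leaves $I_0$, so $C$ is an SCC of $G$. All arcs leaving $C$ end in $I_0$.

We first observe that, for finite $F\subseteq C$, every $F$-closed extension of $(I_0,K_0)$ extends to a maximal $F$-closed partial solution. Close $F$ under those arcs inside $C$ that start at undefined atoms outside $A$. Each atom has finitely many such arcs and $G$ is rayless, so the closure $F'$ is finite by König's lemma. Lemma 2, with $F'$ as the boundary, applies to every non-empty chain of $F$-closed extensions of $(I_0,K_0)$. The union of such a chain is again $F$-closed, so Zorn's lemma gives the observation.

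We now construct atoms $a_n$ and maximal $F_n$-closed partial solutions $(I_n,K_n)$, where $F_n=\{a_0,\dots,a_{n-1}\}$ and $a_n\in C\setminus(I_n\cup F_n)$. Start with any $a_0\in C$. Given $a_n$, extend $(I_n,K_n)$ to a maximal $F_{n+1}$-closed partial solution $(I_{n+1},K_{n+1})$.

Suppose all arcs from $a_n$ ended in $I_{n+1}\cup F_{n+1}$. Then $(I_{n+1},K_{n+1})$ would extend to an $F_n$-closed partial solution on $I_{n+1}\cup\{a_n\}$, against the maximality of $(I_n,K_n)$. So there is an arc $a_n\to a_{n+1}$ with $a_{n+1}\notin I_{n+1}\cup F_{n+1}$. Since $a_{n+1}\notin I_0$, it lies in $C$.

The atoms $a_0,a_1,\dots$ form a ray in $G$, a contradiction. ∎

For example, the theorem applies with $A=\mathit{Hyps}(P)$ to every rayless program whose atom graph has finite SCCs. It also suggests a repair of the semantics: *if every undefined atom may be assumed, then every rayless program has a model and keeps all its stable models.*

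The assumption on $A$ cannot be dropped. In $P_0$, with $A=\mathit{Hyps}(P_0)$, it fails only at the atom $p$. Raylessness cannot be dropped either.

**Corollary 1 (An exact graph criterion for negative programs).** A countable digraph $D$ is rayless iff every negative ground program whose atom graph is a subgraph of $D$ has an MH model. In that case, all stable models of these programs are MH models.

*Proof.* Let $D$ be rayless and let $P$ be such a program. An undefined atom in an infinite SCC of $G$ occurs in the body of a live rule. It occurs there negated, so it belongs to $\mathit{CHyps}(P)$. Theorem 1 applies with $A=\mathit{Hyps}(P)$.

If $a_0\to a_1\to\cdots$ is a ray in $D$, take the rules $a_k\leftarrow \mathit{not}\ a_{k+1}$. An infinite set of these atoms is sufficient, by downward induction from each of its members. A finite set is not, by (W3) and (W4), because the rules beyond it have two stable models. So there is no MH model. ∎

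### 4.2 Expressiveness

For $X\subseteq\mathbb N$, define a set of atoms of $P_{\mathcal X}$ by
$$M[X]=M_*\cup\{x_{X(n)}(n):n\in\mathbb N\}.$$
Here $M_*$ is the computable set consisting of the true arithmetic atoms, the atoms $\mathit{clash},p,q$, and all $v_i(n),y_i(n),z(n)$. The map $X\mapsto M[X]$ is computable and has a computable inverse.

**Theorem 2 (Every $\Sigma^1_3$ set is a set of MH models).** If $\mathcal X\subseteq2^{\mathbb N}$ is $\Sigma^1_3$, then the finite layered program $P_{\mathcal X}$ has exactly the MH models $M[X]$ with $X\in\mathcal X$. If $\mathcal X$ is $\Sigma^1_2$, the same holds for the finite rayless program obtained with $d=2$.

*Proof.* Write $P=P_{\mathcal X}$. Proposition 3 gives the claims about dependencies. All sets $H$ below are subsets of $\mathit{Neg}(P)$, so arithmetic atoms always have their intended values. By (W4), $H$ is sufficient iff it makes the choice part total and, given the values obtained, makes each of the test and watch parts total. Put
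$$S(X,V)=\{x_{X(n)}(n),\ v_{V(n)}(n),\ y_0(n),\ y_1(n),\ z(n)\ :\ n\in\mathbb N\}.$$

*Step 1: $\emptyset$ is not sufficient, and $S(X,V)\subseteq \mathit{Hyps}(P)$.*

Choosing one atom from each pair $w_0(n),w_1(n)$ and adding $\mathit{open}$ gives a stable model of the choice part. So all $w_i(n)$ are undefined in $W(P)$, by (W3) and (W4).

No $z(n)$ is false in $W(P)$, by (W2). None is true either. Otherwise, as in Proposition 2, some $z(j)$ would be true at a smaller stage than $q$ and would have no supporting rule.

Thus the rules (C1) and $z(n)\leftarrow \mathit{not}\ z(n)$ are live, and Proposition 1 applies.

*Step 2: $S(X,V)$ is sufficient, with model $M[X]$.*

All $y_i(n)$ are true, so $\mathit{clash}$ is true and $\mathit{open}$ is false. The $x$-atoms that are not assumed are false. By (C3), all $v_i(n)$ are true. Every test rule contains $\mathit{open}$, so all test atoms are false. All $z(n)$ are true, so all $b(n)$ are false and $p,q$ are true.

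*Step 3: a sufficient $H$ meets every pair $\{w_0(n),w_1(n)\}$.*

Suppose $H$ misses a pair. By (C1), one of its atoms is true. Let $w_i(n)$ be a true one of least stage. Its supporting rule cannot be (C3), so $w_{1-i}(n)$ is false and of smaller stage. This contradicts (W2) for the rule $w_{1-i}(n)\leftarrow \mathit{not}\ w_i(n)$.

*Step 4: every minimal sufficient $H$ equals some $S(X,V)$.*

Suppose $\mathit{open}\in M_H$. The watch part then reduces to that of $P_0$. By Proposition 2, the watch atoms of $H$ include some $Z_n$, and replacing them by $Z_{n+1}$ gives a smaller sufficient set. So $\mathit{open}\notin M_H$.

Now let $H$ be any sufficient set with $\mathit{open}\notin M_H$. All $y_i(n)$ are true by (C2), and all $z(n)$ are true. None of these atoms has a rule in $P$ with true body, so they all belong to $H$. By Step 3, $H$ includes some $S(X,V)$. If $H$ is minimal, equality follows from Step 2.

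*Step 5: $S(X,V)$ has a sufficient proper subset iff $\mathit{Pass}(X,V,Y)$ holds for some $Y$.*

Let $H\subsetneq S(X,V)$ be sufficient. By Step 3, it contains all the $x$-atoms and $v$-atoms of $S(X,V)$. So it omits some $y_i(n)$ or $z(n)$, and $\mathit{open}$ is true by the second paragraph of Step 4. Rule (C3) is therefore inactive, and an atom $w_i(n)$ is true iff it belongs to $H$. The atom $\mathit{clash}$ is false, since otherwise $\mathit{bad}$ would be undefined. Hence, for some $Y$, the choice atoms in $H$ are exactly
$$x_{X(n)}(n),\quad v_{V(n)}(n),\quad y_{Y(n)}(n)\qquad(n\in\mathbb N).\tag{2}$$

Conversely, for any $Y$, the atoms (2) together with $Z_0$ form a proper subset of $S(X,V)$ that makes the choice and watch parts total.

It remains to show that, under the hypotheses (2) and with no test atom assumed, the test part is total iff $\mathit{Pass}(X,V,Y)$. Here $\mathit{open}$ is true and $\mathit{bad}$ is false. The atom $\mathit{pre}(m,c)$ is true if $c=c_m(X,V,Y)$, and false otherwise.

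If $d=2$, then $e(k)$ is true when $R(c_m,k)$ holds for some $m$, and is undefined otherwise. This is the required condition.

If $d=3$, then $\mathit{node}$ defines the tree $T=T(X,V,Y)$. The remaining rules reduce to
$$t(\sigma)\leftarrow \mathit{not}\ u(\sigma)\quad(\sigma\in T),\qquad\quad u(\sigma)\leftarrow \mathit{not}\ t(\sigma')\quad(\sigma'\in T\text{ a child of }\sigma).$$
Atoms indexed outside $T$ have no rules and are false. If $T$ has no infinite branch, well-founded induction shows that $u(\sigma)$ is false and $t(\sigma)$ is true for all $\sigma\in T$. Otherwise, let $T^\infty\neq\emptyset$ be the set of nodes on infinite branches. The reduced rules have the two stable models
$$\{t(\sigma):\sigma\in T\}\qquad\text{and}\qquad\{u(\sigma):\sigma\in T^\infty\}\cup\{t(\sigma):\sigma\in T\setminus T^\infty\},$$
so their well-founded model is not total. This completes Step 5.

By Steps 2, 4 and 5, the minimal sufficient subsets of $\mathit{Neg}(P)$ are the sets $S(X,V)$ for which no $Y$ passes. Step 1, Proposition 1 and (1) give the theorem. ∎

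The converse for rayless programs rests on the following lemma. It says that in these programs the stages need not be well-ordered.

**Lemma 3 (Rational stages certify totality).** Let $P$ be rayless. A set $H$ is sufficient iff there are a 2-valued interpretation $M$ and a map $\ell$ from atoms to $\mathbb Q$ that satisfy (W1) and (W2) for $P\cup H$, with truth read in $M$.

*Proof.* If $H$ is sufficient, embed the countably many stages in $\mathbb Q$.

Conversely, given $M$ and $\ell$, fix supporting rules and blocking literals. Let $B$ be the set of atoms to which $W=W(P\cup H)$ does not give their value in $M$, and suppose $B\ne\emptyset$. Draw an arc from each $a\in B$ to those atoms of $B$ that occur in the body of its supporting rule or in its blocking literals. This is a subgraph of the atom graph of $P$, so it has a terminal SCC $C$.

The map $\ell$ does not increase along arcs, so it is constant on $C$. Since no arc leaves $C$, a chosen literal for $a\in C$ whose value under $\ell$ is below $\ell(a)$ has its atom outside $B$.

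If some $a\in C$ were true in $M$, its supporting rule would therefore have a body true in $W$, contradicting $a\in B$. So all atoms of $C$ are false in $M$. Each of their blocking literals is either false in $W$ or a positive atom of $C$. Thus $C$ is unfounded w.r.t. $W$, contradicting $C\subseteq B$. ∎

**Theorem 3 (Sets of MH models are $\Sigma^1_3$).** For finite NLPs $P$, the relation "$M$ is an MH model of $P$" is $\Sigma^1_3$ in $(M,P)$. Restricted to rayless $P$, it is $\Sigma^1_2$.

*Proof.* The operator defining $W(P\cup H)$ is monotone, and it is arithmetical in its argument $J$ and in $H$. Indeed, the complement of the greatest unfounded set is the least model of a definite program: drop the rules with a literal false in $J$, and then drop all negative literals.

A literal belongs to $W(P\cup H)$ iff it belongs to every set closed under this operator. This is a $\Pi^1_1$ condition. Hence "$H$ is sufficient" and "$H$ is sufficient and $M=M_H$" are $\Pi^1_1$.

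Membership in $\mathit{Hyps}(P)$ is $\Sigma^1_2$. It asserts the existence of a countable sequence of reduction steps, subject to arithmetical conditions and to two $\Pi^1_1$ conditions: the sequence is well-ordered, and no step applies at its end.

Now $M$ is an MH model iff
$$\exists H\,\big[\,H\subseteq \mathit{Hyps}(P)\ \wedge\ H\text{ is sufficient}\ \wedge\ M=M_H\ \wedge\ \forall H'\,(\emptyset\ne H'\subsetneq H\Rightarrow H'\text{ is not sufficient})\,\big].$$
The last conjunct is $\Pi^1_2$, so the formula is $\Sigma^1_3$.

Raylessness is a $\Pi^1_1$ property of $P$. For rayless $P$, sufficiency is also $\Sigma^1_1$, uniformly, by Lemma 3. The last conjunct is then $\Pi^1_1$, and the formula is $\Sigma^1_2$. ∎

### 4.3 Complexity

Brave reasoning asks whether some MH model satisfies a given finite set of ground literals. Cautious reasoning asks whether all MH models do.

**Theorem 4 (MH model existence is $\Sigma^1_3$-complete).** For finite NLPs with function symbols, the reasoning tasks are complete for the following classes.

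| Programs | Existence | Brave | Cautious |
|---|---|---|---|
| arbitrary, or layered | $\Sigma^1_3$ | $\Sigma^1_3$ | $\Pi^1_3$ |
| rayless | $\Sigma^1_2$ | $\Sigma^1_2$ | $\Pi^1_2$ |

The lower bounds for brave and cautious reasoning hold even on programs that have an MH model.

*Proof.* Being layered and being rayless are $\Pi^1_1$ properties, so Theorem 3 gives the upper bounds.

Let $E\subseteq\mathbb N$ be $\Sigma^1_d$. The program $P_{\mathcal X}$ is computable from a definition of $\mathcal X$. For $\mathcal X_n=\{X:n\in E\}$, it has an MH model iff $n\in E$.

For $\mathcal X'_n=\{X:0\notin X\text{ or }n\in E\}$, it always has an MH model. The atom $x_1(0)$ holds in some MH model iff $n\in E$, and $x_0(0)$ holds in all of them iff $n\notin E$. ∎

By Shoenfield's theorem, a $\Sigma^1_2$ statement has the same truth value in the universe, in Gödel's constructible universe $L$, and in every forcing extension [8]. So forcing cannot change whether a finite program has a stable model, or whether a finite rayless program has an MH model. Layered programs behave differently.

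**Corollary 2 (MH model existence depends on set theory).** There is a finite layered NLP for which ZFC proves that it has an MH model iff some subset of $\mathbb N$ is not constructible. It has no MH model in $L$, and it has one after a Cohen real is added. If ZFC is consistent, the existence of an MH model for this program is independent of ZFC.

*Proof.* Provably in ZFC, the set of constructible subsets of $\mathbb N$ is $\Sigma^1_2$ [8, Ch. 25]. Apply Theorem 2 to its complement. In $L$ every set is constructible, whereas a Cohen real is not. ∎

For finite ground programs, [12] states that brave reasoning is $\Sigma^P_2$-complete and gives an argument for membership. A finite version of our construction supplies the hardness.

**Proposition 4 (Hardness for finite ground programs).** Brave reasoning with MH models of finite ground NLPs is $\Sigma^P_2$-hard.

*Proof.* Take a quantified Boolean formula $\exists X\forall Y\varphi$, with $\varphi$ in disjunctive normal form and at least one universal variable. Use the instances of (C1) for $x$ and $y$, and of (C2) and (C4), over the indices of the variables. Add the rule for $\mathit{bad}$. For every disjunct $\delta$, written with the atoms $x_i(n)$ and $y_i(n)$, add $\mathit{bad}\leftarrow \mathit{open},\ \delta,\ \mathit{not}\ \mathit{bad}$.

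Let $S(X)$ consist of the atoms $x_{X(n)}(n)$ and all $y_i(n)$. As in Theorem 2, the empty set is not sufficient, each $S(X)$ is a sufficient subset of $\mathit{Hyps}(P)$ that makes $\mathit{open}$ false, and every sufficient set that makes $\mathit{open}$ false includes some $S(X)$.

A proper subset of $S(X)$ is sufficient iff it keeps all the $x$-atoms, keeps exactly one atom of each $y$-pair, and makes every disjunct false. Hence some MH model satisfies $\mathit{not}\ \mathit{open}$ iff $\exists X\forall Y\varphi$ is true. ∎

### 4.4 Comparisons

Abrantes and Pereira [1] showed that the MH semantics is neither relevant nor cumulative. Their study is confined to finite ground programs, where model existence and the inclusion of stable models do hold. Our results concern these two remaining properties, in the generality in which [12] defines the semantics.

For finite programs with function symbols, Marek, Nerode and Remmel [9] identified the sets of stable models with the sets of branches of recursive trees. Stable model existence is therefore $\Sigma^1_1$-complete. Schlipf [14] showed that the well-founded semantics defines the $\Pi^1_1$ relations over $\mathbb N$. Our rules for $t$ and $u$ are the usual well-foundedness test from this line of work, and Theorems 2 and 3 are the MH counterpart of the characterization in [9]. For computable infinite argumentation frameworks, the non-trivial reasoning tasks under the admissible, complete and stable semantics likewise lie at the first analytical level [2].

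Minimization is known to raise complexity. Schlipf [13] showed that circumscription reaches the second analytical level. The closest earlier problem to ours is that of Marek, Nerode and Remmel [10], who study the existence of explanations and of minimal explanations in abductive frameworks over finite predicate programs. In abduction, the abducibles and the observation are part of the input. Under the MH semantics there is no observation, and every undefined atom negated in a live rule becomes assumable, including the auxiliary atoms of a reduction. The watch part is what neutralizes those extra hypotheses. The third level appears because the property being minimized, totality of the well-founded model, is itself $\Pi^1_1$. The existence of a minimal set with a $\Sigma^1_1$ property is only a $\Sigma^1_2$ statement.

Failures of existence through infinite improving chains are known for semi-stable extensions in argumentation; see [3]. Weydert [17] proved that semi-stable extensions exist when every argument has finitely many attackers. For MH models the relevant condition is different. Encode a countable framework by the rules $d_a\leftarrow \mathit{not}\ d_b$, for $b$ attacking $a$, where $d_a$ means that $a$ is defeated. By Corollary 1 and its proof, one attacker per argument can already destroy existence. Infinitely many attackers are harmless if there is no infinite sequence of distinct arguments, each attacked by the next.

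Assuming both $y_0(n)$ and $y_1(n)$, so that minimality quantifies over $Y$, adapts the saturation technique of Eiter and Gottlob [5]. Conditions (W1) and (W2) are the level-mapping description of the well-founded model given by Hitzler and Wendt [7]. The ultrafilter limit and the depth-first search of Section 4.1 are standard devices. What makes them apply here is that assumable atoms beyond the finite boundary can be turned into hypotheses when they lose their support in the limit.

## 5 Conclusions and Future Work

With function symbols, the MH semantics guarantees neither model existence nor the inclusion of stable models, even for rayless programs. Up to a computable coding, finite layered programs define exactly the $\Sigma^1_3$ sets of models, and finite rayless programs exactly the $\Sigma^1_2$ sets. For layered programs, having a model is not absolute between models of set theory.

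Both guarantees hold for rayless programs in which every undefined atom that branches infinitely within its own loop is assumable. They hold for all rayless programs if all undefined atoms are made assumable.

Corollary 1 gives an exact graph criterion only for negative programs. With positive body literals, the branching condition of Theorem 1 is sufficient and cannot be omitted, but we do not claim that it is necessary. An exact graph criterion for that case remains open.
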